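# A Short Proof of the Optimality Conditions for Convex Control Problems with Constraints on Discontinuous States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schiela derived necessary and sufficient optimality conditions for convex, differentiable control problems with a linear state equation and a pointwise lower bound on a possibly discontinuous state. His main hypotheses are a Slater condition and the density of a space of controls with continuous states. We give a short proof under the same hypotheses. A single application of the Hahn–Banach theorem yields the multiplier together with its sign, its complementarity and its regularity. We also make two points of the original statement precise: the meaning of complementarity if the bound lies outside the test space, and the sign of the representing measure.

**AMS MSC:** 49K20, 49K27

**Keywords:** state constraints, Lagrange multipliers, positive functionals

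## 1 Introduction

The classical theory of pointwise state constraints (cf. [2, 3]) works with continuous states, because the cone of nonnegative functions has interior points in $C(Q)$. Schiela [7, Theorem 5.3] showed that, under a Slater condition, a dense space of controls with continuous states is enough. The multiplier is then a measure whose action extends to all states. His proof constructs an auxiliary Banach space, applies a sum rule and the closed range theorem there, and obtains a weak optimality system, which is then extended by density. The later article [8] handles the missing Slater point by a transformation of the problem, again with a density condition. We know [8] only from its abstract, so our detailed comparisons refer to [7].

Our proof needs none of these intermediate steps. Optimality says that the derivative of the objective defines a positive functional on the span of the states and the bound. The Slater condition says that this span contains a majorant of every continuous test function. The functional therefore has a positive extension, and up to sign this extension is the multiplier.

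The theorem and its test space are due to Schiela. The extension device is that of the classical theorem of M. Riesz and Kantorovich (cf. [4, Definition 2.12 and Theorem 2.14]), and we include its short proof. Deriving multiplier rules directly from sublinear functionals is also a known idea, see Simons [9]. Our contribution is the observation that this device gives the whole optimality system of [7] at once. We use no result of [7], and only the Hahn–Banach, closed graph and Riesz representation theorems.

## 2 The Control Problem and its Test Space

All spaces are real, and inequalities between functions hold almost everywhere. We study

$$\min_{(u,y)\in U\times Y} j(u,y)\quad\text{s.t.}\quad Ay-Bu=0,\qquad y\ge\underline y. \tag{1}$$

The following hypotheses are those of [7, Assumptions 2.1, 2.2 and 5.2].

**Assumption 2.1** (Basic setting).

(i) $Q\subset\mathbb R^d$ is compact and $\underline y\in C(Q)$. The spaces $U,Y,R$ are Banach spaces, the first two reflexive, and $Y\hookrightarrow L_1(Q)$ continuously.

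(ii) $A:Y\supset\operatorname{dom}A\to R$ is linear, closed, densely defined and bijective. $B:U\to R$ is linear and continuous.

(iii) $j:U\times Y\to\mathbb R$ is convex, lower semi-continuous, coercive on the solutions of $Ay=Bu$, and has a Gâteaux derivative $(j_u,j_y)\in U^*\times Y^*$ at every point.

**Assumption 2.2** (Regular setting).

(i) The Banach spaces $U_\infty,Y_\infty,R_\infty$ are continuously embedded into $U,Y,R$, respectively. $Y_\infty$ is a closed subspace of $C(Q)$, with norm $\|\cdot\|_\infty$.

(ii) $A$ has a restriction $A_\infty:Y_\infty\supset\operatorname{dom}A_\infty\to R_\infty$ that is closed, densely defined and bijective. $B$ restricts to a continuous operator $B_\infty:U_\infty\to R_\infty$.

(iii) There are a feasible pair $(\breve u,\breve y)$ and $\varepsilon>0$ with $\breve y+w\ge\underline y$ for all $w\in Y_\infty$, $\|w\|_\infty\le\varepsilon$ (Slater condition).

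(iv) $U_\infty$ is dense in $U$.

By the closed graph theorem [6, Theorem 2.15], $A^{-1}:R\to Y$ and $A_\infty^{-1}:R_\infty\to Y_\infty$ are continuous. Hence $S:=A^{-1}B:U\to Y$ is continuous. For $u\in U_\infty$ the function $A_\infty^{-1}B_\infty u$ solves $Ay=Bu$, so

$$Su=A_\infty^{-1}B_\infty u\in\operatorname{dom}A_\infty\qquad\forall\,u\in U_\infty. \tag{2}$$

**The Test Space.** The optimality system is posed on

$$\tilde Y:=Y_\infty+SU,\qquad \|y\|_{\tilde Y}:=\inf\{\|w\|_\infty+\|u\|_U:\ y=w+Su,\ w\in Y_\infty,\ u\in U\}.$$

This is a norm, since it dominates a positive multiple of $\|\cdot\|_Y$. The embeddings $Y_\infty\hookrightarrow\tilde Y\hookrightarrow Y$ and the map $S:U\to\tilde Y$ are continuous. Approximating $w$ from $\operatorname{dom}A_\infty$ and $u$ from $U_\infty$, we see from (2) that $\operatorname{dom}A_\infty$ is dense in $\tilde Y$. Thus $A_\infty$ and $B_\infty$ can be regarded as densely defined operators

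$$\tilde A:\tilde Y\supset\operatorname{dom}A_\infty\to R_\infty,\qquad \tilde B:U\supset U_\infty\to R_\infty,$$

and these have adjoints. They are the operators of [7, Section 5]. The domain of $\tilde A$ is described there by sums, but it equals $\operatorname{dom}A_\infty$ by (2).

The complementarity condition applies the multiplier to $y_*-\underline y$, so we let multipliers act on the vector space

$$Z:=\tilde Y+\mathbb R\,\underline y\subset L_1(Q).$$

The formulation in [7] presupposes $\underline y\in\tilde Y$, which always holds if $Y_\infty=C(Q)$. In that situation $Z=\tilde Y$. Otherwise the extra dimension gives complementarity a meaning.

## 3 Construction of a Positive Functional

For a feasible pair $x_*=(u_*,y_*)$ we define the slack $g$ and the reduced derivative $f\in U^*$ by

$$g:=y_*-\underline y\ge0,\qquad f(u):=\langle j_u(x_*),u\rangle+\langle j_y(x_*),Su\rangle.$$

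Since $y_*=Su_*$, the elements of $Z$ are exactly the functions $w+Su+tg$ with $w\in Y_\infty$, $u\in U$, $t\in\mathbb R$.

Recall the Hahn–Banach theorem [6, Theorem 3.2]. If $q$ is a real valued sublinear function on a vector space, then a linear functional that is bounded above by $q$ on a subspace has a linear extension that is bounded above by $q$ everywhere.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, let $x_*$ minimize (1), and put $c:=f(\breve u-u_*)/\varepsilon$. There is a linear functional $\ell:Z\to\mathbb R$ with $\ell(z)\ge0$ for $z\ge0$ and*

$$\ell(w+Su+tg)\le c\,\|w\|_\infty+f(u)\qquad\forall\,w\in Y_\infty,\ u\in U,\ t\in\mathbb R. \tag{3}$$

*Proof.* Optimality gives, for $v\in U$ and $\tau\in\mathbb R$,

$$Sv+\tau g\ge0\quad\Longrightarrow\quad f(v)\ge0. \tag{4}$$

Indeed, for small $s>0$ we have $S(u_*+sv)-\underline y=g+sSv\ge(1-s\tau)g\ge0$. So $x_*+s(v,Sv)$ is feasible, and the derivative $f(v)$ of $j$ in this direction is nonnegative.

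The Slater condition gives, by scaling,

$$w\le\frac{\|w\|_\infty}{\varepsilon}\,(\breve y-\underline y)=\frac{\|w\|_\infty}{\varepsilon}\,\big(S(\breve u-u_*)+g\big)\qquad\forall\,w\in Y_\infty. \tag{5}$$

Call $v\in U$ *admissible* for $z\in Z$ if $z\le Sv+\tau g$ for some $\tau\in\mathbb R$, and set

$$q(z):=\inf\{f(v):\ v\text{ is admissible for }z\}.$$

By (5), $v=u+\varepsilon^{-1}\|w\|_\infty(\breve u-u_*)$ is admissible for $w+Su+tg$. Hence $q(w+Su+tg)\le c\|w\|_\infty+f(u)$. If $v$ is admissible for $z$ and $v'$ for $-z$, then $f(v)\ge-f(v')$ by (4). So $q$ is real valued. It is sublinear, because the defining inequalities can be added and multiplied by positive numbers.

The Hahn–Banach theorem, applied to the subspace $\{0\}$, yields a linear $\ell\le q$ on $Z$, and (3) follows. If $z\ge0$, then $v=0$ is admissible for $-z$, so $-\ell(z)\le q(-z)\le0$. $\square$

## 4 Necessary and Sufficient Optimality Conditions

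We can now prove the main result. For $\underline y\in\tilde Y$, the system (6)–(9) is exactly the system (23)–(26) of [7].

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. A feasible pair $x_*=(u_*,y_*)$ minimizes (1) if and only if there are a linear functional $m$ on $Z$ with $m|_{\tilde Y}\in\tilde Y^*$ and an adjoint state $p\in\operatorname{dom}\tilde A^*\cap\operatorname{dom}\tilde B^*\subset R_\infty^*$ such that*

$$\langle j_y(x_*),\delta y\rangle+\langle m,\delta y\rangle+\langle\tilde A^*p,\delta y\rangle=0\qquad\forall\,\delta y\in\tilde Y, \tag{6}$$

$$\langle j_u(x_*),\delta u\rangle-\langle\tilde B^*p,\delta u\rangle=0\qquad\forall\,\delta u\in U, \tag{7}$$

$$\langle m,\delta y\rangle\le0\qquad\forall\,0\le\delta y\in Z, \tag{8}$$

$$\langle m,y_*-\underline y\rangle=0. \tag{9}$$

*For every such $m$ there is a finite signed Radon measure $\mu$ on $Q$ such that $-m|_{\tilde Y}$ is the unique continuous extension of $Y_\infty\ni w\mapsto\int_Qw\,d\mu$. The measure can be chosen positive in each of the following cases:*

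*(a) $w\in Y_\infty$ implies $w^+:=\max(w,0)\in Y_\infty$;*

*(b) $\breve y-\underline y\ge\delta$ for some constant $\delta>0$.*

*Proof.* We omit the argument $x_*$. Let $p\in R_\infty^*$ and $m|_{\tilde Y}\in\tilde Y^*$. Then $j_y+m\in\tilde Y^*$ and $j_u\in U^*$. By the definition of the adjoint, (6) and (7), including $p\in\operatorname{dom}\tilde A^*\cap\operatorname{dom}\tilde B^*$, are therefore equivalent to

$$\langle p,A_\infty y\rangle=-\langle j_y+m,y\rangle\quad\forall\,y\in\operatorname{dom}A_\infty,\qquad\quad\langle p,B_\infty u\rangle=\langle j_u,u\rangle\quad\forall\,u\in U_\infty. \tag{10}$$

*Necessity.* Take $\ell$ from Proposition 3.1 and put $m:=-\ell$, so that (8) holds. Applying (3) to $\pm(w,u,t)$ gives

$$|\langle m,w+Su+tg\rangle+f(u)|\le c\,\|w\|_\infty.$$

This shows that $m$ is continuous on $\tilde Y$, that (9) holds, and that

$$\langle m,Su\rangle=-f(u)\qquad\forall\,u\in U. \tag{11}$$

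Define $p\in R_\infty^*$ by $\langle p,r\rangle:=-\langle j_y+m,A_\infty^{-1}r\rangle$. This is the first equation in (10). The second follows from (2) and (11):

$$\langle p,B_\infty u\rangle=-\langle j_y+m,Su\rangle=f(u)-\langle j_y,Su\rangle=\langle j_u,u\rangle.$$

*Sufficiency.* Inserting $y=Su$ into (10) and using (2), we obtain (11) for $u\in U_\infty$. Both sides of (11) are continuous on $U$, so it holds for all $u\in U$. For any feasible $(u,y)$, convexity, (11), (9) and (8) now give

$$j(u,y)-j(x_*)\ge f(u-u_*)=-\langle m,y-y_*\rangle=-\langle m,y-\underline y\rangle\ge0.$$

*The measure.* The functional $\lambda:=-m|_{Y_\infty}$ is continuous, and it determines $m|_{\tilde Y}$ because $Y_\infty$ is dense in $\tilde Y$. Extend $\lambda$ continuously to $C(Q)$. By the Riesz representation theorem [5, Theorems 2.14 and 6.19], the extension is given by a finite signed Radon measure, which is positive if the extension is positive.

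In the cases (a) and (b) there is $K\ge0$ with $\lambda(w)\le K\|w^+\|_\infty$ on $Y_\infty$. To see this, apply (8) to $w\le w^+$ in case (a), and to $w\le\delta^{-1}\|w^+\|_\infty(\breve y-\underline y)$ in case (b). The function $w\mapsto K\|w^+\|_\infty$ is sublinear on $C(Q)$, so we may choose the extension below it. This extension is continuous and positive. $\square$

**Remark 4.2.** In [7] the multiplier is said to be represented by a positive measure. In view of (8), this must refer to $-m$. Case (a) covers the choices of $Y_\infty$ proposed there, namely $C(Q)$ and the spaces of all continuous functions vanishing on a given subset. For an arbitrary closed subspace the assertion of positivity is false, as the second example below shows.

## 5 Two Examples

**Neumann Boundary Control.** We illustrate the theorem with the problem of [7, Section 6]. Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain with boundary $\Gamma$, let $y_d\in L_2(\Omega)$ and $\kappa>0$. We minimize

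$$\tfrac12\|y-y_d\|^2_{L_2(\Omega)}+\tfrac\kappa2\|u\|^2_{L_2(\Gamma)}$$

subject to $-\Delta y+y=0$ in $\Omega$, $\partial_\nu y=u$ on $\Gamma$, and $y\ge\underline y\in C(\overline\Omega)$. Suppose that some state exceeds $\underline y$ by at least a positive constant.

The weak formulation defines $A$ and $B$ with $U=L_2(\Gamma)$, $Y=L_2(\Omega)$, $\operatorname{dom}A=H^1(\Omega)$ and $R=H^1(\Omega)^*$. For $1<s<3/2$ and the conjugate exponent $s'>3$, it also defines an isomorphism $W^{1,s'}(\Omega)\to W^{1,s}(\Omega)^*$ (cf. [1]). So Assumption 2.2 holds with

$$Y_\infty=C(\overline\Omega),\quad\operatorname{dom}A_\infty=W^{1,s'}(\Omega),\quad R_\infty=W^{1,s}(\Omega)^*,\quad U_\infty=L_\infty(\Gamma).$$

At the minimizer, Theorem 4.1 provides a positive measure $\mu$ on $\overline\Omega$ and $p\in W^{1,s}(\Omega)$ with $p|_\Gamma=\kappa u_*$ and

$$\int_\Omega\big(\nabla p\cdot\nabla\varphi+p\varphi+(y_*-y_d)\varphi\big)\,d\xi=\int_{\overline\Omega}\varphi\,d\mu\qquad\forall\,\varphi\in W^{1,s'}(\Omega).$$

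Complementarity means that $\int_{\overline\Omega}(Su_k-\underline y)\,d\mu\to0$ whenever $u_k\in L_\infty(\Gamma)$ and $u_k\to u_*$ in $L_2(\Gamma)$.

**A Multiplier without a Positive Measure.** Let $Q=[0,1]$ with variable $\xi$, and $U=U_\infty=\mathbb R^2$. Let $Y=Y_\infty=R=R_\infty=\operatorname{span}\{\xi,\xi^2\}$ carry the maximum norm, and set

$$A=\mathrm{id},\qquad Bu=u_1\xi+u_2\xi^2,\qquad\underline y=0,\qquad j(u,y)=u_1+|u|^2.$$

By equivalence of norms, $|w(\xi)|\le C\|w\|_\infty\,\xi$ on $Y_\infty$. So $\breve y=\xi$ satisfies the Slater condition, and Assumptions 2.1 and 2.2 hold.

Feasibility forces $u_1\ge0$, so $u_*=0$ is the minimizer and $f(u)=u_1$. Every multiplier satisfies (11), that is, $\langle m,\xi\rangle=-1$ and $\langle m,\xi^2\rangle=0$. A measure of one sign that annihilates $\xi^2$ is concentrated at $0$ and annihilates $\xi$ as well. Hence neither $m$ nor $-m$ is represented by a positive measure.

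## 6 Conclusion and Outlook

Under Assumptions 2.1 and 2.2, the existence of multipliers reduces to the two inequalities (4) and (5). The construction also shows what each hypothesis is for. Reflexivity and coercivity serve only to ensure that a minimizer exists. Convexity is used only for sufficiency. The density of $U_\infty$ plays no part in the construction of $m$ and $p$: it makes the adjoints well defined, lets the measure determine $m$ on $\tilde Y$, and gives the converse.

The argument relies on the linearity of the state equation in (4). For nonlinear equations one would have to establish this implication for the linearized problem, which we have not attempted.
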